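# Learning to Price Cloud Resources With a Convergence Guarantee Additive in States and Prices

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xie and Lui proved that VpQ-learning converges to an optimal policy for pricing $S$ units of a cloud resource with $M$ prices. Their theorem gives no rate, needs a positive network externality, and tries every price in every state infinitely often. We ask: *How many poor prices must a provider post? Must the effort be repeated for each state-price pair?* We design an algorithm that runs on a single trajectory and allows an arbitrary externality. It observes renewals and new orders separately. It also needs a lower bound on the ordering probability, which enters its guarantee only logarithmically. For a fixed discounting factor, with high probability, the posted price is $\varepsilon$-optimal in all but $\widetilde O((S+M)/\varepsilon^2)$ time slots. We prove that this is optimal up to logarithmic factors when $2\le M\le c/\varepsilon$. For small $\varepsilon$, we also prove that a learner knowing only the monotonicity behind VpQ-learning needs $\Omega(SM/\varepsilon^2)$ slots. Restarting our algorithm gives almost sure convergence to an optimal policy under the model conditions of Xie and Lui.**

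***Index Terms*— Binomial thinning, cloud resources pricing, reinforcement learning (RL), sample complexity.**

## I. Introduction

A cloud provider who changes her price changes both today's revenue and tomorrow's user base. Xie and Lui [1] modeled this tradeoff as a Markov decision process (MDP) whose state is the number of units in use. They proposed VpQ-learning, which restores the monotonicity of the Q function after each Q-learning update. Their main theorem [1, Theorem 5] shows that it converges to an optimal policy.

That theorem leaves two questions open. The first is: *How long does convergence take?* General RL theory gives bounds proportional to the number of state-price pairs. The second is: *Can data collected at one price be used to evaluate the others?* Value projection shares data across states, and it relies on a positive externality to do so. The model has a further structure: the state determines how many potential users arrive, and the price determines the probability that each one orders. Using it is difficult because both factors are unknown, the arrival law is nonparametric, and users who do not order are not observed.

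Our contributions are as follows.

1) We design RP-learning (learning with a reference price). It observes renewals and orders separately and is given a lower bound on the ordering probability. For a fixed discounting factor, with high probability it posts $\widetilde O((S+M)/\varepsilon^2)$ prices that are not $\varepsilon$-optimal (Theorem 1). It needs no positive externality, mixing condition, reset or simulator.
2) We deduce almost sure convergence under the model conditions of [1] (Corollary 1). Under a positive externality, we also compete with the whole price interval (Corollary 2).
3) We prove a lower bound that matches up to logarithmic factors when $2\le M\le c/\varepsilon$ (Theorem 2).
4) We prove that monotonicity alone forces $\Omega(SM/\varepsilon^2)$ such prices when $\varepsilon\le c/(S+M)$ (Theorem 3).

Section II reviews related work and Section III gives the model. Section IV shows how to transfer data between prices. Section V gives the algorithm and its guarantees, and Section VI gives the lower bounds. Section VII concludes. All proofs are in the supplementary material after the references.

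## II. Related Work

Monotone projections were analyzed by Jiang and Powell [2] and by Kunnumkal and Topaloglu [3]. Their guarantees, like that of [1], are asymptotic. Finite-time analyses of Q-learning include [4]–[6]. For exploration in discounted MDPs, bounds of order $SM/\varepsilon^2$ are known [7], [8]. They count slots in which the learner's whole future policy is suboptimal, whereas we count slots in which the posted price is suboptimal. Ours is the weaker criterion. Theorem 3 shows that the product $SM$ is unavoidable for it too, so no result for general or merely monotone MDPs implies Theorem 1.

Several works share data across actions. Gong and Simchi-Levi [9] and Zhang *et al.* [10] assume that observations under one decision let the learner evaluate certain other decisions. Here the map between two prices is unknown and must be learned. Additive bounds are known for rank-one bandits [11], where the mean reward is a product of two scalars and there are no dynamics. Jia *et al.* [12] learn to price reusable resources, with demand rates that depend on the price alone.

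Our proofs adapt several known ideas. We separate exploration from exploitation as in [13] and use upper and lower value certificates as in [14]. The union bound over profiles is the idea of Zhang *et al.* [15]. Formal inversion of thinning goes back to Good and Toulmin [16], and regularized versions appear in [17]. Our regularizer is a maximally flat filter [18]. Spanning by dissociated sets is standard in additive combinatorics [19], and our count of informative tests is in the spirit of the eluder dimension [20]. The lower bounds use an equal-revenue curve [21] and a standard change of measure [22].

## III. System Model

### A. States and Demands

We use the model of [1]. The state $s\in\mathcal S=\{0,\dots,S\}$ is the number of resource holders, and the prices are $0\le a_1<\dots<a_M\le1$. In state $s$, a number $N_p$ of potential orderers arrives, with CDF $F_{N_p}(\cdot|s)$. At price $a$, the numbers of renewals and orders are independent, with
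$$N_r\sim\mathrm{Bin}(s,P_r(a)),\qquad N_o\sim\mathrm{Bin}(N_p,P_o(a)).$$
The next state is $s'=\min\{S,N_r+N_o\}$ and the revenue is $as'$. The functions $P_r$ and $P_o$ are nonincreasing. The provider knows none of $P_r$, $P_o$ and $F_{N_p}$.

**Assumption 1** (positive externality [1]): $F_{N_p}(k|s)$ is nonincreasing in $s$.

We use Assumption 1 only where we say so.

### B. Optimality Conditions

Let $\delta\in(0,1)$ be the discounting factor. We multiply revenues by $(1-\delta)/S$, so that all values lie in $[0,1]$. For $V:\mathcal S\to[0,1]$, define
$$(\Gamma V)(s,a)=\mathbb E[(1-\delta)as'/S+\delta V(s')\mid s,a].$$
The optimal values satisfy $Q^*=\Gamma V^*$ and $V^*(s)=\max_aQ^*(s,a)$.

**Definition 1:** A price $a$ is *$\varepsilon$-optimal* in state $s$ if $Q^*(s,a)\ge V^*(s)-\varepsilon$. A slot in which any other price is posted is an *$\varepsilon$-mistake*.

### C. Transaction Data

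In each slot the provider observes $N_r$ and $N_o$. She knows a number $p_0>0$ with $P_o(a_M)\ge p_0$.

*Remark:* The records used in [1] contain only the sum $N_r+N_o$. The allocation rule of [1] serves renewals first, so the provider already distinguishes the two kinds of request. Corollary 1 removes the need to know $p_0$.

## IV. Transferring Data Between Prices

Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability $\beta\in(0,1)$. Set
$$H=\Big\lceil\frac{\ln(2/\varepsilon)}{1-\delta}\Big\rceil,\qquad B=\Big\lceil\frac{C_0SMH}{p_0\varepsilon\beta}\Big\rceil,\qquad L=\lceil100\ln B\rceil .$$
Here $C_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$, so $L$ can be taken larger than any of them.

### A. Thinning and Its Inverse

For $x\ge0$ and $f:\mathbb N\to\mathbb R$, define $(T_xf)(k)=\mathbb Ef(\mathrm{Bin}(k,e^{-x}))$. Then $T_xT_y=T_{x+y}$. For a law $\nu$, we write $\nu f$ for the mean of $f$.

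We call $a_1$ the *reference price*. Let $\nu_s$ be the law of $N_o$ in state $s$ at that price. The *depth* of a price $a$ is $x_a=\ln(P_o(a_1)/P_o(a))\in[0,\ln B]$. Define
$$f_{V,s,a,q}(k)=\mathbb E[(1-\delta)as'/S+\delta V(s')],\quad\text{where } s'=\min\{S,\mathrm{Bin}(s,q)+k\}.$$
Orders at price $a$ are distributed as orders at $a_1$, each retained with probability $e^{-x_a}$. Therefore
$$(\Gamma V)(s,a)=\nu_sT_{x_a}f_{V,s,a,P_r(a)}.\tag{1}$$
The unknowns are thus one law per state and two numbers per price.

**Lemma 1:** Let $f:\mathbb N\to[0,1]$ be constant on $[S,\infty)$, and let $|y|\le3/L^2$. There is an explicit function $U_yf$, equal to $T_yf$ when $y\ge0$, such that for all $x,x'\ge0$:

1) $\|U_yf\|_\infty\le CL$;
2) $\|T_xU_yf-T_{x+y}f\|_\infty\le B^{-4}$ if $y\ge-3\min\{1,x\}/L^2$;
3) $\|T_xU_yf-T_{x'}U_yf\|_\infty\le B^{-4}$ if $|x-x'|\le B^{-6}$.

Lemma 1 says that a small fraction of any thinning can be undone at a logarithmic cost, whatever the arrival law. Locally, depths can therefore be shifted in both directions.

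### B. A Short Summary of the Possible Depths

Let $\mathbb G=B^{-6}\mathbb Z$, $\mathcal X=\mathbb G\cap[0,\ln B]$ and $\mathcal X'=\mathbb G\cap[0,1+\ln B]$. Partition $\mathcal X$ from left to right into *cells*. A cell $I$ starting at $x$ has scale $\omega_I=\min\{1,x\}$ and consists of the points of $\mathcal X$ in $[x,x+\omega_I/L^3]$.

A set of numbers is *dissociated* if no nontrivial combination of them with coefficients in $\{-1,0,1\}$ vanishes.

**Definition 2:** Let $\emptyset\ne\mathcal Z\subseteq\mathcal X$. For each cell $I$ meeting $\mathcal Z$, let $b_I=\min(\mathcal Z\cap I)$. Choose greedily a maximal dissociated subset $\Lambda_I$ of $(\mathcal Z\cap I)-b_I$. The *core* $\mathcal B\subseteq\mathcal Z$ is the union of the sets $\{b_I\}\cup(b_I+\Lambda_I)$.

A *probe* is a triple $(u,v,y)$ with $u,v\in\mathcal B$, $y\in\mathbb G$ and $|y|\le\min\{1,u,v\}/L^2$. The *width* of $\varphi:\mathcal X'\to\mathbb R$ is the maximum of $\varphi(u+y)-\varphi(v+y)$ over all probes.

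**Lemma 2:** There are at most $L^4$ cells, and $|\mathcal B|\le L^5$. If $\varphi$ has width at most $w$, then $|\varphi(z)-\varphi(u)|\le Lw$ for all $z\in\mathcal Z$ and $u\in\mathcal B$.

Lemma 2 says that a few candidate depths control the uncertainty over all of them. Our plans will depend on the candidates only through the core. This limits how much they can overfit the data.

## V. Inferring Optimal Prices

### A. The RP-Learning Algorithm

*1) Stored Data:* The algorithm maintains the following.

- For each state $s$ and stage $h\in\{1,\dots,H\}$, it keeps a list of order counts seen at $a_1$. Let $n_{s,h}$ be the largest power of two not exceeding the list's length. Let $\hat\nu_{s,h}$ be the empirical law of the first $n_{s,h}$ entries. For an empty list, $n_{s,h}=0$ and $\hat\nu_{s,h}$ is the point mass at $0$.
- For each price $a$, it keeps running totals of holders and of renewals. Initially $m_a=\hat q_a=0$. Whenever the total of holders is at least $\max\{1,2m_a\}$, it sets $m_a$ to that total and $\hat q_a$ to the fraction who renewed.
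- For each price $a$, it keeps a set $\mathcal Z_a$ of candidate depths, initially $\mathcal X$. Let $\mathcal B_a$ be its core and $u_a=\min\mathcal B_a$.

The *configuration* consists of all $n_{s,h}$, $m_a$, $\hat q_a$ and $\mathcal B_a$.

*2) Planning:* Set $V^+_{H+1}=1$ and $V^-_{H+1}=0$. For $h=H,\dots,1$ and each $(s,a)$, let
$$f^\pm=f_{V^\pm_{h+1},s,a,\hat q_a},\qquad \hat\varphi^\pm(x)=\hat\nu_{s,h}T_xf^\pm .$$
Let $w_h(s,a)\in[0,1]$ be the larger of the widths of $\hat\varphi^+$ and $\hat\varphi^-$ for the core $\mathcal B_a$. Put
$$b_h(s,a)=\sqrt{\frac L{n_{s,h}\vee1}}+\sqrt{\frac{sL}{m_a\vee1}}+Lw_h(s,a)+B^{-4}.$$
Let $Q_h^\pm(s,a)$ be $\hat\varphi^\pm(u_a)\pm b_h(s,a)$, clipped to $[0,1]$. Let $\pi_h(s)$ be the least maximizer of $Q^+_h(s,\cdot)$, and set $V_h^\pm(s)=Q_h^\pm(s,\pi_h(s))$.

*3) Testing:* To test $(s,a,h)$, take a function $f\in\{f^+,f^-\}$ and a probe $(u,v,y)$ that attain $w=w_h(s,a)$. Toss a fair coin.

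- On heads, post $a_1$ and append $N_o$ to list $(s,h)$.
- On tails, post $a$ and add $s$ and $N_r$ to the totals of $a$.

For all $z\in\mathcal X$ and $y'\in\mathbb G$ with $|y'|\le1/L^2$, compute
$$D(z,y')=\begin{cases}-2(T_zU_{y+y'}f)(N_o)&\text{on heads},\\ 2(U_{y+y'}f)(N_o)&\text{on tails}.\end{cases}$$
Its conditional mean is
$$\nu_sT_{x_a}U_{y+y'}f-\nu_sT_zU_{y+y'}f.\tag{2}$$
This vanishes at $z=x_a$ in every state, so tests from different states can be pooled. Add $wD(z,y')$ to an accumulator $A_a(u,v;z,y')$, and add $w^2$ to an accumulator $W_a(u,v)$. All accumulators start at zero.

If now $W_a(u,v)\ge L^8$, a *phase* of price $a$ ends. Delete from $\mathcal Z_a$ every $z$ with $|A_a(u,v;z,y')|>L^6$ for some $y'$, unless this would empty the set. Then recompute the core and reset all accumulators of $a$.

**Algorithm 1: RP-Learning**

Repeat the following steps.

1. Compute the plan, and let $s$ be the current state.
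2. If $V_1^+(s)-V_1^-(s)\le\varepsilon$, post $\pi_1(s)$.
3. Otherwise run an *expedition*. Draw $h$ uniformly from $\{1,\dots,H\}$. Follow $\pi_1,\dots,\pi_{h-1}$ for $h-1$ slots, reaching a state $\tilde s$. Then test $(\tilde s,\pi_h(\tilde s),h)$.

Each slot takes a number of arithmetic operations polynomial in $B$ and in the largest order count seen so far.

### B. Convergence Guarantees

**Theorem 1:** Consider any instance of the model in Section III and any initial state. With probability at least $1-\beta$, every price that Algorithm 1 posts outside expeditions is $\varepsilon$-optimal, and all expeditions together occupy at most
$$\frac{CL^{25}H^3(SH+M)}{\varepsilon^2}=\widetilde O\Big(\frac S{(1-\delta)^4\varepsilon^2}+\frac M{(1-\delta)^3\varepsilon^2}\Big)$$
slots.

Theorem 1 bounds the number of $\varepsilon$-mistakes over the infinite trajectory. If $\varepsilon$ is below the smallest positive value of $V^*(s)-Q^*(s,a)$, it bounds the total number of nonoptimal prices.

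**Corollary 1:** For $j=1,2,\dots$, run a fresh copy of Algorithm 1 for $2^j$ slots, with $\varepsilon=p_0=1/(j+1)$ and $\beta=1/(j+1)^2$. If $P_o(a_M)>0$, then almost surely $O(\ln^4t)$ of the first $t$ prices are nonoptimal.

Suppose also that the model conditions of [1, Theorem 5] hold: Assumption 1, $0<P_r,P_o<1$, and $F_{N_p}(0|0)<1$. Let $d_t(s)$ be the last price posted in state $s$ outside an expedition before slot $t$. Then almost surely $d_t$ is an optimal decision rule for all large $t$.

Corollary 1 gives the conclusion of [1, Theorem 5] for the new algorithm, without knowledge of $p_0$. The constant in $O(\ln^4t)$ may depend on the instance and the sample path.

**Corollary 2:** Suppose Assumption 1 holds and all prices in $[0,1]$ are allowed. Let $M=\lceil1/\varepsilon\rceil$ and suppose $P_o(1-1/M)\ge p_0$. Run Algorithm 1 on the prices $\{0,1/M,\dots,1-1/M\}$. For fixed $\delta$, with probability at least $1-\beta$, all but $\widetilde O(S/\varepsilon^2+1/\varepsilon^3)$ posted prices are $2\varepsilon$-optimal for the problem on $[0,1]$.

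Corollary 2 needs no continuity of $P_r$ or $P_o$.

## VI. Limits of Learning

In this section the prices are $M\ge2$ equally spaced points from $1/2$ to $1$. The constant $c>0$ depends only on $\delta$.

**Theorem 2:** Let $M\le c/\varepsilon$ and $p_0=(1-\delta)\varepsilon/(8S)$. For every algorithm there is an instance of the model in Section III on which, with probability at least $1/7$, the number of $\varepsilon$-mistakes is at least $c(S+M)/\varepsilon^2$. If also $\varepsilon\le c/S$, the instance can be chosen to satisfy Assumption 1.

Theorem 2 shows that in this range the dependence of Theorem 1 on $S$, $M$ and $\varepsilon$ is optimal up to logarithmic factors.

**Theorem 3:** Let $\varepsilon\le c/(S+M)$. Consider all MDPs on $\mathcal S$ with revenue $as'$ in which $s'$ is stochastically nondecreasing in $s$ and nonincreasing in $a$. For every algorithm that observes the transitions, there is such an MDP on which, with probability at least $1/7$, the number of $\varepsilon$-mistakes is at least $cSM/\varepsilon^2$.

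These are the monotonicity properties derived in [1, Lemma 5], on which value projection rests. Theorem 3 shows that they cannot by themselves give an additive bound.

## VII. Conclusion

We replaced the asymptotic guarantee of [1] by a finite bound on the number of poor prices. The bound is additive in states and prices and holds without a positive externality. It requires separate counts of renewals and orders, and a lower bound on the ordering probability.

The guarantee is for a new algorithm and gives no rate for VpQ-learning itself. Its constants and logarithmic factors are large, and we make no claim about practical performance. We have not determined the optimal dependence on $1-\delta$, or the optimal bound under Assumption 1 when $\varepsilon$ is much larger than $1/S$.

## Supplementary Material

### A. Proof of Lemma 1

For $y\ge0$, parts 1 and 2 are immediate. Let $y<0$, and put $r=e^{-y}$ and $\eta=r-1\le4/L^2$. For $\theta\in[-\pi,\pi]$, define
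$$\tau=\sin^2(\theta/2),\quad \zeta=1-r+re^{i\theta},\quad d_k=\lfloor k\eta L\rfloor,\quad \chi_k=\mathbb P[\mathrm{Bin}(d_k,\tau)\le L].$$
The function $\chi_k$ is a trigonometric polynomial of degree at most $d_k\le k/2$. It takes values in $[0,1]$, so its Fourier coefficients have modulus at most $1$. Set
$$\gamma(k,j)=\frac1{2\pi}\int_{-\pi}^\pi\chi_k\,\zeta^je^{-ik\theta}\,d\theta,\qquad (U_yf)(j)=f(S)+\sum_{k<S}(f(k)-f(S))\,\gamma(k,j).$$

*Part 1.* Suppose $j\ge3k$. Only the coefficients of $\zeta^j$ of index at most $3k/2\le j/2$ contribute, so
$$|\gamma(k,j)|\le\sum_{l\le j/2}\binom jl r^l\eta^{j-l}\le2^j(r\eta)^{j/2}\le2^{-j}.\tag{3}$$
The sum of these bounds over $k\le j/3$ is at most $1$.

Now suppose $j<3k$, and put $u=k\eta\tau$. Since $|\zeta|^2=1+4r\eta\tau$, we have $|\zeta|^j\le e^{7u}$. Markov's inequality for $2^{-\mathrm{Bin}(d_k,\tau)}$ gives $\chi_k\le2^Le^{-d_k\tau/2}$. Hence
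$$\chi_k\le\chi_k^{16/L}\le Ce^{-8u}.$$
Thus $g=\chi_k(\zeta e^{-ir\theta})^j$ satisfies $|g|\le Ce^{-u}$.

We next bound the total variation of $g$. The logarithmic derivative of $\zeta e^{-ir\theta}$ is $-ir\eta(e^{i\theta}-1)/\zeta$, whose modulus is at most $r\eta|\theta|$. As $\tau\ge\theta^2/\pi^2$, this factor contributes at most
$$C\int_{-\pi}^{\pi} k\eta|\theta|e^{-k\eta\theta^2/\pi^2}d\theta\le C.$$
The function $\chi_k$ is even and nonincreasing on $[0,\pi]$. Integrating by parts, it contributes at most $2(1+\int7e^{7u}\chi_k\,du)\le C$.

Since $\gamma(k,j)=\frac1{2\pi}\int g\,e^{i(rj-k)\theta}d\theta$, another integration by parts gives $|\gamma(k,j)|\le C/(1+|rj-k|)$. Summing over $k<S$ gives at most $C(1+\ln S)\le CL$.

*Part 2.* Fix $N\in\mathbb N$ and let $p=e^{-(x+y)}$. The hypothesis gives $1-p\ge\min\{1,x\}/4$ and $\eta\le(1-p)/(32L)$. For $X\sim\mathrm{Bin}(N,e^{-x})$ we have $\mathbb E\zeta^X=(1-p+pe^{i\theta})^N$. So $\mathbb E\gamma(k,X)$ is the $k$th Fourier coefficient of $\chi_k(1-p+pe^{i\theta})^N$.

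We claim that it is within $2e^{-L}$ of $\mathbb P[\mathrm{Bin}(N,p)=k]$. If $d_k\le L$, then $\chi_k=1$ and the two are equal. Otherwise $k>1/\eta\ge L^2/4$, and there are two cases.

- If $Np\le k/8$, both quantities have modulus at most $\mathbb P[\mathrm{Bin}(N,p)\ge k/2]\le(e/4)^{k/2}\le e^{-L}$.
- If $Np>k/8$, their difference is at most $\sup_\theta(1-\chi_k)e^{-k(1-p)\tau/4}$. For $\tau\le L/(8d_k)$, the first factor is at most $(e/8)^L\le e^{-L}$. For larger $\tau$, the second is at most $e^{-(1-p)/(32\eta)}\le e^{-L}$.

Summing over $k<S$ gives an error of at most $2Se^{-L}\le B^{-4}$.

*Part 3.* For any function $\psi$ on $\mathbb N$, we have $\frac d{dx}T_x\psi=T_x\mathcal G\psi$, where $\mathcal G\psi(j)=j(\psi(j-1)-\psi(j))$. For $y\ge0$, use $T_xU_yf=T_{x+y}f$ and $\|\mathcal Gf\|_\infty\le S$. For $y<0$, (3) gives $|U_yf(j)-f(S)|\le S2^{-j}$ when $j\ge3S$. With part 1, this yields $\|\mathcal GU_yf\|_\infty\le CSL$. Finally, $CSLB^{-6}\le B^{-4}$. ∎

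### B. Proof of Lemma 2

Starting points of consecutive cells grow by a factor of at least $1+L^{-3}$ on $[B^{-6},1]$, and by at least $L^{-3}$ afterwards. So there are at most $3+13L^3\ln B\le L^4$ cells.

We use the following fact twice.

> **(P)** Any $L$ numbers in $\mathbb G\cap[-\ln B,\ln B]$ satisfy a nontrivial relation with coefficients in $\{-1,0,1\}$.

Indeed, their $2^L$ subset sums take at most $2LB^7+1<2^L$ values. By (P), $|\Lambda_I|\le L-1$, and so $|\mathcal B|\le L^5$.

Let $z\in\mathcal Z\cap I$. By maximality, $z-b_I$ is a $\{-1,0,1\}$-combination of $\Lambda_I$. Walk from $b_I$ to $z$, adding one term at a time. All partial sums have modulus at most $\omega_I/L^2$. Each step therefore joins points $b_I+y$ and $b_I+\lambda+y$ for which $(b_I+\lambda,b_I,y)$ and $(b_I,b_I+\lambda,y)$ are probes. So it changes $\varphi$ by at most $w$. One more step, with $y=0$, joins $b_I$ to $u$. ∎

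### C. Proof of Theorem 1

Let $K$ be the smaller of $B^4$ and the total number of expeditions. We study the first $K$ expeditions and the plans computed after at most $K$ of them. We will show that $K<B^4$, so that this covers the whole trajectory.

A subscript $k$ denotes a quantity at the test of expedition $k$. Let $x_a^\circ$ be $x_a$ rounded down to $\mathcal X$. For a given plan, define
$$e_h(s)=\max_{a,\ \pm,\ x\in\mathcal X'}|(\hat\nu_{s,h}-\nu_s)T_xf^\pm|.$$
We may realize the process by drawing in advance, for each $(s,h)$, an independent i.i.d. stream with law $\nu_s$. List $(s,h)$ is then a prefix of its stream.

We use a standard inequality. For adapted $X_k\in[0,1]$, with probability at least $1-e^{-L}$,
$$\sum_{k\le n}\mathbb E[X_k\mid\text{past}]\le2\sum_{k\le n}X_k+2L\quad\text{for all }n.\tag{4}$$
It follows from $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and Ville's inequality. The failure probabilities below total at most $B^{40}e^{-L}\le\beta$. We argue on the event that none of these failures occurs.

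**Step 1: The true depths survive.** Within a phase, the predictable weights entering one accumulator satisfy $\sum w_k^2\le L^8+1$. Lemma 1 gives $|D|\le CL$. Apply the Hoeffding supermartingale, with a union bound over prices, phases and $(u,v,z,y')$. Each accumulator is then within $CL^{11/2}\le L^6/2$ of the weighted sum of the means (2).

At $z=x_a^\circ$, part 3 of Lemma 1 bounds that sum by $KB^{-4}\le1$ in modulus. Hence $x_a^\circ$ is never deleted.

**Step 2: The certificates are valid.** The renewal decisions recorded for price $a$ can be realized as a prefix of an i.i.d. Bernoulli sequence. Chernoff's bound, over all lengths up to $SB^4$, gives $m_a\,\mathrm{kl}(\hat q_a,P_r(a))\le L$. By Pinsker's inequality, for every $V:\mathcal S\to[0,1]$,
$$\|f_{V,s,a,\hat q_a}-f_{V,s,a,P_r(a)}\|_\infty\le\sqrt{sL/(m_a\vee1)}.\tag{5}$$
For the fixed functions $f^*=f_{V^*,s,a,P_r(a)}$, Hoeffding's inequality gives
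$$|(\hat\nu_{s,h}-\nu_s)T_{x_a^\circ}f^*|\le\sqrt{L/(n_{s,h}\vee1)}.\tag{6}$$

Suppose $V^+_{h+1}\ge V^*$. By Lemma 2 and Step 1,
$$\hat\varphi^+(u_a)\ge\hat\varphi^+(x_a^\circ)-Lw_h\ge\hat\nu_{s,h}T_{x_a^\circ}f_{V^*,s,a,\hat q_a}-Lw_h\ge Q^*(s,a)-b_h(s,a).$$
The last inequality uses (5), (6), part 3 of Lemma 1, and (1). The argument for $V^-$ is symmetric. Backward induction gives $Q_h^-\le Q^*\le Q_h^+$ and $V_h^-\le V^*\le V_h^+$.

A price posted in step 2 of Algorithm 1 therefore satisfies
$$Q^*(s,\pi_1(s))\ge V_1^-(s)\ge V_1^+(s)-\varepsilon\ge V^*(s)-\varepsilon.$$

**Step 3: The counts grow.** Among tests at $(s,h)$ that land heads, each value of $n_{s,h}$ contributes at most $1$ to $\sum1/(n_k\vee1)$. Among tests of $a$ that land tails, each value of $m_a$ contributes at most $2$ to $\sum\min\{1,s_k/(m_k\vee1)\}$. Each count takes at most $L$ values. Since the coins are fair, (4) gives
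$$\sum_{k:(s_k,h_k)=(s,h)}\frac1{n_k\vee1}\le CL\quad\text{for each }(s,h),\qquad\sum_k\min\Big\{1,\frac{s_k}{m_k\vee1}\Big\}\le CML.\tag{7}$$

**Step 4: The plans do not overfit.** Put $d=SH+M$, and let $J$ be the number of completed phases. We show that
$$\sum_ke_k^2\le C(dL^3+JL^7).\tag{8}$$

A *profile* is a sequence of at most $B^4$ configurations that begins with the initial one. Encode it by listing its successive changes, as a word over an alphabet of $B^8$ symbols. A change of $n_{s,h}$ or $(m_a,\hat q_a)$ takes at most $C$ symbols, and a change of core takes at most $CL^5$. The realized profile, with consecutive repetitions omitted, has length
$$\ell\le C(dL+JL^5).$$

Fix a deterministic profile. Each of its configurations, together with the streams, defines a plan. Let $Z_{s,h}$ be the maximum of $1$ and of $n_{s,h}e_h(s)^2$ over these plans.

The functions $f^\pm$ at stage $h$ depend only on the configuration and on the streams of stages above $h$. Given those streams, the variables $Z_{s,h}$, $s\in\mathcal S$, are independent. Each is a maximum of $1$ and at most $B^{13}$ variables $Y$. Hoeffding's inequality gives $\mathbb P[Y>t]\le2e^{-2t}$, and so $\mathbb Ee^Y\le3$. Thus the conditional mean of $e^{Z_{s,h}}$ is at most $e^L$.

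Integrating out stages $1,2,\dots,H$ in this order gives
$$\mathbb E\exp\Big(\sum_{s,h}Z_{s,h}\Big)\le e^{(S+1)HL}.$$
So a profile of length $\ell$ violates
$$\sum_{s,h}Z_{s,h}\le(S+1)HL+(\ell+1)L$$
with probability at most $e^{-(\ell+1)L}$. The sum over all profiles is at most $\sum_\ell B^{8\ell}e^{-(\ell+1)L}\le2e^{-L}$. The inequality therefore holds for the realized profile. Since $e_k^2\le Z_{s_k,h_k}/(n_k\vee1)$, (7) gives (8).

**Step 5: Each price has few clean phases.** Consider a phase of price $a$ ended by the pair $(u,v)$. Let $\mathcal K$ be the set of its tests that used this pair. Call the phase *clean* if $\sum_{k\in\mathcal K}e_k^2\le L^8/8$. Define
$$F_{y'}(x)=\sum_{k\in\mathcal K}w_k\,\nu_{s_k}T_xU_{y_k+y'}f_k,\qquad\Phi(x)=\sum_{k\in\mathcal K}w_k\,\nu_{s_k}T_{x+y_k}f_k.$$
By Step 1, every candidate $z$ that survives the phase satisfies
$$|F_{y'}(z)-F_{y'}(x_a)|\le2L^6\quad\text{for all tested }y'.\tag{9}$$
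Let $I$ be the cell of $u$ or of $v$. Then $|y_k|\le2\omega_I/L^2$, so part 2 of Lemma 1 gives
$$|F_{y'}(z)-\Phi(z+y')|\le1\quad\text{for }z\in I,\ |y'|\le\omega_I/L^2.\tag{10}$$

In a clean phase,
$$\Phi(u)-\Phi(v)\ge\sum_{\mathcal K}w_k(w_k-2e_k)\ge\sum_{\mathcal K}(w_k^2/2-2e_k^2)\ge L^8/4.$$
By (10), some $z^\dagger\in\{u,v\}$ has $|F_0(z^\dagger)-F_0(x_a)|\ge L^8/8-1$. Call it the *witness* of the phase, and let $I$ be its cell. Let $z,z'\in I$ be survivors, and let $y'\in\mathbb G$ with $|y'|\le\omega_I/L^2$. Then (9) and (10) give
$$|\Phi(z^\dagger)-\Phi(z)|\ge L^8/9,\qquad|\Phi(z+y')-\Phi(z'+y')|\le5L^6.\tag{11}$$

Suppose that $L+1$ clean phases of $a$ have witnesses $z_1,\dots,z_{L+1}$, in time order, in one cell $I$. Put $\lambda_i=z_i-z_{L+1}$ for $i\le L$. By (P), these numbers satisfy a nontrivial relation. If $i$ is the least index in it, then $\lambda_i$ is a $\{-1,0,1\}$-combination of the $\lambda_j$ with $j>i$.

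Walk from $z_{L+1}$ to $z_i$ along this combination. There are fewer than $L$ steps. Each joins $z_{L+1}+y'$ and $z_j+y'$ for some $j>i$ and $|y'|\le\omega_I/L^2$. Both $z_j$ and $z_{L+1}$ belong to later cores, so they survived phase $i$. Applying (11) to that phase gives $L^8/9\le5L^7$, which is false.

Hence each price has at most $L$ clean phases per cell, and at most $L^5$ in total.

**Step 6: The total uncertainty is small.** Different phases use disjoint sets of tests. So at most $8L^{-8}\sum_ke_k^2$ phases are not clean. By (8),
$$J\le ML^5+Cd+CJ/L.$$
As $L$ is large, $J\le CdL^5$, and then $\sum_ke_k^2\le CdL^{12}$.

Each phase, complete or not, has at most $L^{10}$ pairs $(u,v)$. Each pair collects squared weight at most $L^8+1$. Hence
$$\sum_kw_k^2\le(J+M)L^{10}(L^8+1)\le CdL^{23}.$$
Put $X_k=\min\{1,4b_k+2e_k\}$. With (7), we obtain
$$\sum_kX_k^2\le CdL^{25}.\tag{12}$$

**Step 7: There are few expeditions.** Lemma 2, (5), part 3 of Lemma 1, and (1) give
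$$|\hat\varphi^\pm(u_a)-(\Gamma V^\pm_{h+1})(s,a)|\le b_h(s,a)+e_h(s).$$
Let $G_h=V_h^+-V_h^-\in[0,1]$. With $a=\pi_h(s)$, it follows that
$$G_h(s)\le\min\{1,4b_h(s,a)+2e_h(s)\}+\delta\,\mathbb E[G_{h+1}(s')\mid s,a].$$
Expedition $k$ starts where $G_1>\varepsilon$, and its stage is uniform. Unrolling the recursion gives
$$\varepsilon<\delta^H+H\,\mathbb E[X_k\mid\text{history before expedition }k].$$
Since $\delta^H\le\varepsilon/2$, (4), (12) and the Cauchy–Schwarz inequality yield
$$\frac{K\varepsilon}{2H}\le2\sqrt{CKdL^{25}}+2L.$$
Hence $K\le CH^2dL^{25}/\varepsilon^2\le CB^3L^{25}<B^4$ when $C_0$ is large. So $K$ is the total number of expeditions. Each lasts at most $H$ slots. ∎

### D. Proofs of the Corollaries

*Corollary 1.* For large $j$, the value $p_0=1/(j+1)$ is a valid lower bound, and every $1/(j+1)$-optimal price is optimal. By the Borel–Cantelli lemma, the conclusion of Theorem 1 almost surely holds in all late runs. Run $j$ then has $O(j^2\ln^{28}j)$ expedition slots, and its other prices are optimal. Summing over $j\le1+\log_2t$ gives $O(\ln^4t)$.

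Under the further conditions there is $q>0$ with the following property. From every $s$ and at every price, each of the states $0$ and $\min\{s+1,S\}$ follows with probability at least $q$. In each block of $S+1$ slots, any given state is thus visited with conditional probability at least $q^{S+1}$. By the martingale strong law, its visits have positive lower density. Expedition slots have density zero, so every state is visited infinitely often outside expeditions. All late prices posted at such visits are optimal. ∎

*Corollary 2.* Let $V_c$ and $Q_c$ be the optimal values on $[0,1]$, defined with suprema. Under Assumption 1, $s'$ is stochastically nondecreasing in $s$. Value iteration then shows that $V_c$ is nondecreasing.

Rounding a price down to the grid raises $s'$ stochastically. It therefore lowers $\Gamma V_c$ by at most $(1-\delta)/M$. Iterating the Bellman operator of the grid gives $V^*\ge V_c-1/M$. Also $Q_c\ge Q^*$ on the grid. Hence an $\varepsilon$-optimal grid price satisfies $Q_c(s,a)\ge V_c(s)-2\varepsilon$. Now apply Theorem 1. ∎

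### E. Proofs of Theorems 2 and 3

**Lemma 3:** Consider $G$ disjoint groups of states and instances indexed by $\sigma\in\{1,\dots,m\}^G$, where $m\ge2$. Suppose $\sigma_g$ affects only the observation laws at the states of group $g$. Let $\sigma_g=0$ denote auxiliary null laws there. Assume the following.

1) With the other coordinates fixed, a price is $\varepsilon$-optimal at a given state of group $g$ for at most one $\sigma_g\in\{1,\dots,m\}$.
2) At each such state and price, the KL divergences from the null law to the $m$ alternatives sum to at most $D$.
3) Almost surely, either every group is visited infinitely often or there are infinitely many $\varepsilon$-mistakes.

Let $n=\lfloor m/(8D)\rfloor$. Then on some instance there are at least $nG/8$ mistakes with probability at least $1/7$.

*Proof.* Fix $g$ and the other coordinates. Among the first $n$ visits to group $g$, let $Y^g_j$ count those whose price is $\varepsilon$-optimal when $\sigma_g=j$. Then $\sum_jY^g_j\le n$.

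Stop the history at the $n$th visit, if there is one. By the chain rule, its divergences from the null to the alternatives sum to at most $nD$. Pinsker's inequality gives
$$\frac1m\sum_j\mathbb E_jY^g_j\le\frac nm+n\sqrt{\frac{nD}{2m}}\le\frac{3n}4.$$
For uniform $\sigma$, the variable $X=\sum_g(n-Y^g_{\sigma_g})\in[0,nG]$ therefore has mean at least $nG/4$. So $\mathbb P[X\ge nG/8]\ge1/7$. By condition 3, the number of mistakes is almost surely at least $X$. ∎

Below, $\kappa=8\varepsilon/(1-\delta)$, $P_r=0$, and $C_\delta$ depends only on $\delta$. We take $c$ sufficiently small.

*A base chain.* Let $R_s\in[1/2,3/4]$ be nondecreasing in $s\ge1$. From state $0$, move to a uniform state of $\{1,\dots,S\}$ with probability $1/4$. From $s\ge1$, move to $S$ with probability $R_s$. All remaining transitions go to $0$.

Let $V$ be the value of this chain at price $1/2$. The chain is stochastically monotone, so $V$ is nondecreasing. Also $V(0)\ge(1-\delta)/16$. Define
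$$g(a)=(1-\delta)a+\delta(V(S)-V(0)),\qquad\rho(a)=g(1/2)/g(a)\in[1/2,1].$$
For $a<a'$ we have $\rho(a)-\rho(a')\ge(1-\delta)(a'-a)/2$.

Suppose price $a$ leads from $s\ge1$ to $S$ with probability $u$, and to $0$ otherwise. Then $(\Gamma V)(s,a)=\delta V(0)+ug(a)$. This equals $V(s)$ when $u=R_s\rho(a)$. It is at most $V(s)-4\varepsilon$ when $u\le R_s\rho(a)-\kappa$. A price that keeps the system at $0$ loses $(1-\delta)V(0)\ge4\varepsilon$.

*Proof of Theorem 3.* Take $R_s=1/2+2\kappa s$. At state $0$, price $1/2$ acts as in the base chain and every other price stays at $0$. At $s\ge1$, price $a_j$ leads to $S$ with probability $R_s\rho(a_j)-\kappa\mathbf 1\{j\ne\sigma_s\}$, and to $0$ otherwise.

Both monotonicity properties hold because $\varepsilon\le c/(S+M)$. The function $V$ solves the Bellman equation, so $a_{\sigma_s}$ is the only $\varepsilon$-optimal price at $s$.

Let each $s\ge1$ be a group, and let the null subtract $\kappa$ at every price. Conditions 1 and 2 hold with $m=M$ and $D=C_\delta\varepsilon^2$. State $0$ is visited infinitely often. If there are finitely many mistakes, price $1/2$ is posted there infinitely often, which gives condition 3. Lemma 3 completes the proof. ∎

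*Proof of Theorem 2.* It suffices to prove lower bounds of order $S/\varepsilon^2$ and $M/\varepsilon^2$ separately.

For the first, take $R_s=1/2+2\kappa s$ if $\kappa S\le1/8$, and $R_s=1/2$ otherwise. Let $P_o(1/2)=1$, and let $P_o=p_0$ at all other prices. At state $0$, give $N_p$ the law of the base transition. At $s\ge1$, let $N_p\in\{0,S,N_\infty\}$ with $N_\infty=\lceil S/p_0^2\rceil$, and set
$$\big(\mathbb P[N_p\ge S],\ \mathbb P[N_p=N_\infty]\big)=\begin{cases}(R_s,\ R_s\rho(1)-\kappa),&\sigma_s=1,\\ (R_s-\kappa,\ R_s\rho(1)),&\sigma_s=2.\end{cases}$$
The null omits $\kappa$. Assumption 1 holds when $\kappa S\le1/8$.

Consider the idealized MDP in which a price above $1/2$ leads to $S$ if $N_p=N_\infty$, and to $0$ otherwise. There $V^*=V$. If $\sigma_s=1$, all prices above $1/2$ have gap at least $4\varepsilon$ at $s$. If $\sigma_s=2$, price $1/2$ does.

By Markov's and Chebyshev's inequalities, the true transitions are within $4Sp_0$ of the idealized ones in total variation. So $Q^*$ changes by at most $4Sp_0/(1-\delta)=\varepsilon/2$, and condition 1 holds with $m=2$.

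All three probabilities of $N_p$ are at least $(1-\delta)/8$, and the observation is a randomized function of $N_p$. Thus condition 2 holds with $D=C_\delta\varepsilon^2$. Condition 3 holds as in the previous proof. Lemma 3 with $G=S$ gives the first bound.

For the second, let $N_p$ be geometric on $\mathbb N$ with mean $S$ in every state, so that Assumption 1 holds. With ordering probability $p$, $N_o$ is geometric with mean $pS$. The expected fraction sold is
$$\psi(p)=\frac1S\sum_{k=1}^S\Big(\frac{pS}{1+pS}\Big)^k.$$
We have $\psi(p)\le p$, $\psi(1)\ge1/e$, and $\psi'\ge e^{-8}/4$ on $[1/8,1]$. Define $P_o(a_j)\in[1/8,1]$ by
$$\psi(P_o(a_j))=\frac1{8a_j}+\kappa\mathbf 1\{j=\sigma\}.$$
This is nonincreasing in $j$ because $M\le c/\varepsilon$.

Values do not depend on the state, so every price other than $a_\sigma$ has gap $(1-\delta)a_\sigma\kappa\ge4\varepsilon$. The null omits $\kappa$, and differs from instance $\sigma$ only at price $a_\sigma$. The divergence from a geometric law of mean $\mu$ to one of mean $\mu'\ge\mu$ is at most $(\mu'/\mu-1)^2/2$, which here is at most $C_\delta\varepsilon^2$. Lemma 3, with a single group of all states and $m=M$, gives the second bound. ∎
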